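\documentclass[a4paper,reqno]{amsart}

\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Eig}{Eig}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\newcommand{\Id}{{\mathbf 1}}
\newcommand{\clA}{{\mathcal A}}
\newcommand{\clE}{{\mathcal E}}
\newcommand{\clG}{{\mathcal G}}
\newcommand{\clN}{{\mathcal N}}
\newcommand{\clO}{{\mathcal O}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
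\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bfA}{{\mathbf A}}
\newcommand{\bfAc}{{\mathbf A}_{\rm c}}
\newcommand{\bfB}{{\mathbf B}}
\newcommand{\bfK}{{\mathbf K}}
\newcommand{\bfPi}{{\mathbf \Pi}}
\newcommand{\fkB}{{\mathfrak B}}
\newcommand{\fkC}{{\mathfrak C}}
\newcommand{\fkS}{{\mathfrak S}}
\newcommand{\fkT}{{\mathfrak T}}
\newcommand{\rmd}{{\mathrm d}}
\newcommand{\rme}{{\mathrm e}}
\newcommand{\rmi}{{\mathrm i}}

\begin{document}

\title[Ensemble Feedback with Rich Training Sets]
{Ensemble Feedback with Rich Training Sets:\\ a Threshold at Relative Degree Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{{\sc MSC2020}: 49N10, 93B52, 93D15, 93D09, 30J10.\newline
{\sc Keywords}: Ensemble feedback, Algebraic Riccati equation, Uncertain
parameters, Relative degree, Partial sums of the exponential series}

\begin{abstract}
The Riccati based ensemble feedback of Guth, Kunisch, and Rodrigues is analyzed
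for training sets with many unstable members, without smallness conditions on the
uncertainty. Let $\dot x=(A+\sigma C)x+Bu$, where $(C,A,B)$ is square,
observable, minimum phase, and of uniform relative degree~$r$. If $r\le4$,
sufficiently rich training from a compact parameter set stabilizes all systems
with $\sigma$ in any prescribed bounded set. If $r\ge5$, it leaves none of them
stable. For one input this holds for every ensemble stabilizable training set
whose unstable eigenvalues have a large sum. For several inputs it holds almost
surely under independent sampling from a density. The fast closed-loop
eigenvalues are governed by the zeros of the truncated exponential series. For
observable, controllable single-input families with uncertain columns ranging over
a convex body, and with no zeros on the imaginary axis, we determine exactly when
every sufficiently rich training set yields a stabilizing feedback.
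\end{abstract}

\maketitle

\section{Introduction}

When the matrix of a linear system $\dot x=\clA_\sigma x+Bu$ depends on an unknown
parameter~$\sigma$, one would like to compute a single feedback from finitely many
samples of that parameter. Guth, Kunisch, and Rodrigues~\cite{GKR} proposed to drive
all sampled systems by one input, to solve the Riccati equation of this extended
system, and to evaluate the optimal feedback at identical copies of the measured state.
In their experiments this \emph{ensemble feedback} copes with very large parameter
ranges. In one example it fails for a coarse training set and succeeds for a finer one,
and they conclude that the training set has to be sufficiently rich.

Their stability theorem is a perturbation result. Its hypothesis can be met only by
systems that are stable without control (Remark~\ref{rem:old}), so it does not account
for these experiments. This leaves the basic question about the method:
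\emph{does a sufficiently rich training set produce a stabilizing feedback?}

We answer it for families $\clA_\sigma=A+\sigma C$. This form covers an uncertain
entry of the system matrix, or one or several uncertain columns. Suppose that $(C,A,B)$
has as many outputs as inputs and is observable, minimum phase, and of uniform relative
degree~$r$. Our main result, Theorem~\ref{thm:main}, says that the answer is yes for
$r\le4$ and no for $r\ge5$. In the first case the feedback eventually stabilizes any
bounded set of parameters, even far from the training set. In the second case every system
in such a set eventually becomes unstable, including those that were stable without
control, although a common stabilizing static feedback exists. For one input, richness only
means that the extended system is stabilizable and that the sum of its unstable eigenvalues
is large. For several inputs we assume that the parameters are drawn independently from a
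compactly supported density that gives positive probability to unstable systems. The weight
of the control cost is arbitrary but fixed.

The threshold comes from a limit law that does not depend on the details of the family.
After a rescaling of the frequency, the return difference of the extended system converges
to the exponential function (Theorem~\ref{thm:exp}). Evaluating the feedback at identical
copies of the state retains the Taylor polynomial of degree~$r$ of this limit, and this
polynomial is stable only for $r\le4$.

For one input we also determine what happens outside the above class.
Theorem~\ref{thm:class} classifies the observable, controllable families $A+\sigma C$,
with $\sigma$ in a convex body and with no zeros on the imaginary axis, for which all
sufficiently rich training sets work. Two uncertain columns are never allowed. A zero in the
right half-plane is allowed in one exceptional case, and in a neighboring case stability
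depends on the parity of the number of samples.

Section~\ref{sec:setting} recalls the feedback and provides estimates that are uniform in
the training set. Section~\ref{sec:rich} establishes the limit law, and
Section~\ref{sec:stab} contains the results on stabilization. In Section~\ref{sec:ex} they
are applied to the models of~\cite{GKR}.

\subsection{Related Literature}

The ensemble feedback is extended to tracking problems on a finite horizon in~\cite{GKRtrack}
and is compared with an adaptive strategy in~\cite{GKRoff}. Other recent works optimize a
shared feedback directly for an averaged cost~\cite{BIGKV,CB}. Feedbacks that act on the
state of a whole infinite ensemble are studied in~\cite{BC,SW}. By~\cite[Thm.~3.4]{SW}, a
bounded feedback of this kind with finitely many inputs cannot exponentially stabilize an
unstable continuum of systems. This suggests that the gains diverge under refinement of the
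training set, but it does not decide what they do to an individual system. We know of no
earlier analysis of the stability of the feedback of~\cite{GKR} in this limit.

A threshold at relative degree four is known for predictive controllers built from a Taylor
expansion of the output; see Chen, Ballance, and Gawthrop~\cite{CBG}. There the truncation
is part of the design. Here an infinite-horizon problem is solved exactly, and the
exponential series is produced by the training set. The stability range of its partial sums
is classical; we include the short verification.

We use Kalman's return difference identity~\cite{AM}, the Bode sensitivity
integral~\cite{FL}, Rogosinski's coefficient argument for typically real
functions~\cite{Rog}, and the normal form and scaling that are customary for high-gain
feedback~\cite{SS}. For several inputs we use Blaschke--Potapov products~\cite{BGR}. The
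idea of perturbing an almost extremal determinant and keeping the first order term is
borrowed from the theory of Fekete points~\cite{BBW}. For determinants of vector-valued
interpolation problems see~\cite{BP}.

\section{The Ensemble Feedback and its Return Difference}\label{sec:setting}

Let $\fkS$ be a compact subset of a Euclidean space, let
$\fkS\ni\sigma\mapsto\clA_\sigma\in\bbR^{n\times n}$ be continuous, and fix
$B\in\bbR^{n\times m}\setminus\{0\}$ and $\alpha>0$. We write
$\chi_\sigma(s)\coloneqq\det(s-\clA_\sigma)$ and $\bbC_+\coloneqq\{s\mid\re s>0\}$.
Norms are Euclidean norms or the induced operator norms, and $\Id$ is an identity matrix.
A matrix or a polynomial is \emph{stable} if its eigenvalues, respectively its zeros, have
negative real parts.

For an ensemble $\varSigma=(\sigma_i)_{i=1}^N$ in $\fkS$ we set
\[
 \bfA\coloneqq\diag(\clA_{\sigma_1},\dots,\clA_{\sigma_N}),\qquad
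 \clE\coloneqq\begin{bmatrix}\Id_n&\dots&\Id_n\end{bmatrix}^\top,\qquad
 \bfB\coloneqq\clE B.
\]
We call $\varSigma$ \emph{admissible} if $(\bfA,\bfB)$ is stabilizable, which is the
ensemble stabilizability of~\cite{GKR}. Then
\begin{equation}\label{eq:ric}
 \bfA^\top\bfPi+\bfPi\bfA-\frac1\alpha\bfPi\bfB\bfB^\top\bfPi+\frac1N\Id=0
\end{equation}
has a unique positive definite solution. With $\bfK\coloneqq\frac1\alpha\bfB^\top\bfPi$, the
matrix $\bfAc\coloneqq\bfA-\bfB\bfK$ is stable. Moreover,
$\mathbf x_\circ^\top\bfPi\mathbf x_\circ$ is the minimum of
$\int_0^\infty(\frac1N\|\mathbf x\|^2+\alpha\|u\|^2)\,\rmd t$ subject to
$\dot{\mathbf x}=\bfA\mathbf x+\bfB u$, $\mathbf x(0)=\mathbf x_\circ$. The ensemble feedback
is $u=-Kx$, and its closed-loop matrix for the true parameter $\tau$ is $M_\tau$, where
\begin{equation}\label{eq:K}
 K\coloneqq\bfK\clE=\frac1\alpha B^\top\clE^\top\bfPi\clE,\qquad
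 M_\tau\coloneqq\clA_\tau-BK.
\end{equation}
The dependence on $\varSigma$ is mostly suppressed. The \emph{total instability} of
$\varSigma$ and the \emph{gain} are
\[
 \gamma(\varSigma)\coloneqq2\sum_{\lambda\in\Eig(\bfA)}\max\{\re\lambda,0\},\qquad
 g\coloneqq\frac1m\tr(KB)>0,
\]
with eigenvalues counted according to algebraic multiplicity. By $c$ and $\kappa$ we denote
positive constants, varying from line to line, that depend neither on $\varSigma$ nor on~$N$.

\begin{remark}\label{rem:old}
The sufficient condition for stability in \cite[Cor.~3.9]{GKR}, where $N\ge2$, implies
$2N\|\bfPi\|\,\|\bfA_\tau-\bfA\|<1$ for $\bfA_\tau\coloneqq\diag(\clA_\tau,\dots,\clA_\tau)$.
By~\eqref{eq:ric} we have $\bfAc^\top\bfPi+\bfPi\bfAc\preceq-\frac1N\Id$, so
$\bfA_\tau-\bfB\bfK$ is then stable. The difference of two blocks of the state of this system
solves $\dot x=\clA_\tau x$. Hence that condition forces $\clA_\tau$ to be stable.
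\end{remark}

\subsection{Estimates that are Uniform in the Ensemble}

For an admissible ensemble we introduce the return difference, its inverse, and an
auxiliary function,
\begin{gather*}
 F(s)\coloneqq\Id+\bfK(s-\bfA)^{-1}\bfB=\Id+\sum_{k\ge1}F_ks^{-k},\qquad
 F_k\coloneqq\bfK\bfA^{k-1}\bfB,\\
 S(s)\coloneqq F(s)^{-1}=\Id-\bfK(s-\bfAc)^{-1}\bfB,\qquad
 T(s)\coloneqq\begin{bmatrix}S(s)\\(\alpha N)^{-1/2}(s-\bfAc)^{-1}\bfB\end{bmatrix}.
\end{gather*}
They satisfy
\begin{equation}\label{eq:res}
 (s-\bfA)(s-\bfAc)^{-1}\bfB=\bfB S(s),
\end{equation}
and \eqref{eq:ric} gives Kalman's identity~\cite{AM},
\begin{equation}\label{eq:kal}
 F(-s)^\top F(s)=\Phi(s)\coloneqq\Id+\frac1{\alpha N}\sum_{i=1}^N
 B^\top(-s-\clA_{\sigma_i}^\top)^{-1}(s-\clA_{\sigma_i})^{-1}B.
\end{equation}
On the imaginary axis it follows that $T^*T=S^*\Phi S=\Id$. Since $\bfAc$ is stable, the
maximum principle yields
\begin{equation}\label{eq:contr}
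 \|S(s)\|\le\|T(s)\|\le1\qquad\mbox{for }\re s\ge0.
\end{equation}
Fix any $R\ge\max\{1,\,2\max_{\fkS}\|\clA_\sigma\|,\,\sqrt{8/\alpha}\,\|B\|\}$. Then
\begin{equation}\label{eq:far}
 \|\Phi(s)-\Id\|\le\frac{R^2}{2|s|^2}\quad\mbox{and}\quad\|T(s)\|\le2\|S(s)\|
 \qquad\mbox{for }|s|\ge R.
\end{equation}
In particular, $F$ is holomorphic and invertible for $R\le|s|\le\infty$. Let $\Gamma$ be the
half-circle $\{R\rme^{\rmi\theta}\mid|\theta|<\frac\pi2\}$, equipped with the measure
$\rmd\nu\coloneqq\frac{2R}{\pi}\cos\theta\,\rmd\theta$.

\begin{lemma}\label{lem:bode}
Every admissible ensemble satisfies
$\gamma(\varSigma)<mg\le\gamma(\varSigma)+c(1+\log N)$.
\end{lemma}

\begin{proof}
Let $\lambda_j$ and $\mu_j$ be the eigenvalues of $\bfA$ and $\bfAc$. Then
$\det F(s)=\prod_j\frac{s-\mu_j}{s-\lambda_j}$ and
$mg=\tr(\bfA-\bfAc)=\sum_j(\re\lambda_j+|\re\mu_j|)$. For $a\in\bbC$, the integral
$\frac1{2\pi}\int_{-L}^L\log(|\rmi\omega-a|^2/\omega^2)\,\rmd\omega$ tends to $|\re a|$ as
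$L\to\infty$. With~\eqref{eq:kal} this gives Bode's formula
\[
 mg-\gamma(\varSigma)=\sum_j(|\re\mu_j|-|\re\lambda_j|)
 =\frac1{2\pi}\int_\bbR\log\det\Phi(\rmi\omega)\,\rmd\omega.
\]
The integrand is positive. By~\eqref{eq:far}, the region $|\omega|\ge R$ contributes at
most~$c$. For $|\omega|\le R$, Cramer's rule gives
\[
 \|\Phi(\rmi\omega)\|\le c\max_i|\chi_{\sigma_i}(\rmi\omega)|^{-2}
 \le c\Bigl(\sum_j|\rmi\omega-\lambda_j|^{-1/2}\Bigr)^{4n}.
\]
The integral of the last sum over $(-R,R)$ is at most $cN$. Jensen's inequality completes the
proof.
\end{proof}

\begin{lemma}\label{lem:det}
Let $f$ be the branch of $\log\det F$ on $|s|\ge R$ with $f(\infty)=0$. Then
\[
 \Bigl|\int_\Gamma\re f\,\rmd\nu-mg\Bigr|\le c,\qquad\mbox{and}\qquad
 \Bigl|f(s)-\frac{mg}{s}\Bigr|\le\frac{c(1+g)}{|s|^2}\quad\mbox{for }|s|\ge2R.
\]
\end{lemma}

\begin{proof}
Write $f(s)=\sum_{k\ge1}f_ks^{-k}$. The coefficients are real and $f_1=mg$. The even part of
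$f$ is $\frac12\log\det\Phi$, whose modulus is at most $m$ by~\eqref{eq:far}. Thus
$|f_k|\le mR^k$ for even~$k$. The functions $\cos k\theta$ with odd $k$ are orthogonal on
$(-\frac\pi2,\frac\pi2)$, so
\[
 \Bigl|f_kR^{-k}-\frac2\pi\int_{-\pi/2}^{\pi/2}\re f(R\rme^{\rmi\theta})\cos k\theta\,
 \rmd\theta\Bigr|\le2m\qquad\mbox{for odd }k.
\]
The case $k=1$ is the first assertion. By~\eqref{eq:contr} we have $\re f\ge0$ on $\Gamma$.
Since $|\cos k\theta|\le k\cos\theta$ for odd $k$, we obtain $|f_k|\le ck(1+g)R^k$ for all~$k$.
Summation over $k\ge2$ gives the second assertion.
\end{proof}

\section{Rich Training Sets}\label{sec:rich}

We shall mainly deal with families of the form
\begin{equation}\label{eq:fam}
 \clA_\sigma=A+\sigma C,\qquad\sigma\in\bbR^{n\times p},\quad C\in\bbR^{p\times n},\quad
 (C,A)\mbox{ observable},
\end{equation}
for which we put $G(s)\coloneqq C(s-A)^{-1}B$. The training parameters always lie in $\fkS$,
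whereas the true parameter $\tau$ need not.

\begin{definition}\label{def:rich}
A sequence of ensembles is \emph{rich} in each of the following situations.
\begin{enumerate}[label=(R\arabic*)]
\item We have $m=1$, the ensembles are admissible, and $\gamma(\varSigma)\to\infty$.
\item The family is as in~\eqref{eq:fam} with $p=m$ and $\det G\not\equiv0$. The $N$-th
ensemble is $(\sigma_i)_{i=1}^N$, where $\sigma_1,\sigma_2,\dots\in\fkS$ are independent and
have a common density with respect to the Lebesgue measure of $\bbR^{n\times m}$, and
$\bar\gamma\coloneqq\bbE\,\gamma(\sigma_1)>0$.
\end{enumerate}
Limits, and the word ``eventually'', refer to such a sequence. In case (R2) all assertions
are meant to hold almost surely.
\end{definition}

Condition (R1) imposes neither a structure on the family nor a distribution on the samples.
For several inputs, the instability must in addition be shared equally among the directions of
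the input space. We show next that random sampling achieves this.

\subsection{Balance of the Input Directions}

For the family~\eqref{eq:fam}, let $\clO$ be the set of all $\sigma$ for which the
eigenvalues of $\clA_\sigma$ are simple and different from those of~$A$. By pole placement
$\clO$ is nonempty. Being the complement of an algebraic set, it is open and has full measure.
If $\sigma\in\clO$ and $\ell\clA_\sigma=\lambda\ell$ with a row $\ell\ne0$, then
\begin{equation}\label{eq:left}
 \ell=yC(\lambda-A)^{-1},\qquad\mbox{where }y\coloneqq\ell\sigma\ne0.
\end{equation}

\begin{lemma}\label{lem:sub}
Each local branch of $\clO\ni\sigma\mapsto(\lambda,[y])$ is a submersion into
$\bbR\times\bbR\bbP^{p-1}$ if $\lambda$ is real, and into $\bbC\times\bbC\bbP^{p-1}$ otherwise.
\end{lemma}

\begin{proof}
For $(\lambda',y')$ near $(\lambda,y)$, real in the first case, put
$\ell'\coloneqq y'C(\lambda'-A)^{-1}$. Every real solution $\sigma'$ of $\ell'\sigma'=y'$
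satisfies $\ell'\clA_{\sigma'}=\lambda'\ell'$. The real-linear map $\sigma'\mapsto\ell\sigma'$ is
onto $\bbR^{1\times p}$ in the first case. It is onto $\bbC^{1\times p}$ in the second, because
the real and imaginary parts of $\ell$ are then independent. So $\sigma'$ can be chosen as a
smooth function of $(\lambda',y')$ with value $\sigma$ at $(\lambda,y)$. This provides a smooth
local right inverse.
\end{proof}

\begin{lemma}\label{lem:bal}
The ensembles of a rich sequence are admissible, $g\to\infty$, and
\[
 \frac\beta g\to1,\qquad\mbox{where }\beta\coloneqq-\int_\Gamma\log\|S\|\,\rmd\nu.
\]
\end{lemma}

\begin{proof}
In case (R1) this follows from Lemmas~\ref{lem:bode} and~\ref{lem:det}. Consider (R2). By
Lemma~\ref{lem:sub}, the eigenvalues of all the $\clA_{\sigma_i}$ are almost surely pairwise
distinct, and they avoid the imaginary axis and the zeros of $\det G$. By~\eqref{eq:left}, their
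left eigenvectors satisfy $v\coloneqq\ell B=yG(\lambda)\ne0$. The Hautus test gives admissibility,
and Lemma~\ref{lem:bode} gives $mg/N\to\bar\gamma$. Since $\|S\|\ge|\det S|^{1/m}$,
Lemma~\ref{lem:det} shows that $\beta\le g+c$. It remains to prove
\begin{equation}\label{eq:goal}
 \liminf\beta/N\ge\bar\gamma/m.
\end{equation}

\emph{Step 1: a volume.} For $\lambda,s\in\bbC_+$ let
$b_\lambda(s)\coloneqq\frac{s-\lambda}{s+\bar\lambda}$ and
$\clG(\lambda,s)\coloneqq-\log|b_\lambda(s)|$, and let $k_\lambda$ be the reproducing kernel of
the Hardy space $H^2(\bbC_+)$, normalized to norm one. Given distinct points
$\lambda_1,\dots,\lambda_J\in\bbC_+$ and unit rows $v_1,\dots,v_J\in\bbC^{1\times m}$, put
\[
 \Theta_0\coloneqq\Id,\qquad\Theta_j\coloneqq\Theta_{j-1}\,(\Id-P_j+b_{\lambda_j}P_j),
\]
where $P_j$ is the orthogonal projection onto the span of $(v_j\Theta_{j-1}(\lambda_j))^*$.
Then $\Theta_j$ is unitary on the imaginary axis and $\det\Theta_j=b_{\lambda_1}\cdots b_{\lambda_j}$.
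In $\bbC_+$, the $j$-th factor has smallest singular value $|b_{\lambda_j}|$. By induction,
$\Theta_jH^2(\bbC_+;\bbC^m)$ consists of the functions $h$ with $v_lh(\lambda_l)=0$ for $l\le j$.
It is therefore the orthogonal complement of $k_{\lambda_1}v_1^*,\dots,k_{\lambda_j}v_j^*$. The
projection of $k_{\lambda}v^*$ onto it is $\Theta_jk_\lambda\Theta_j(\lambda)^*v^*$. Hence
\begin{equation}\label{eq:vol}
 \vol_J\coloneqq\|k_{\lambda_1}v_1^*\wedge\dots\wedge k_{\lambda_J}v_J^*\|
 =\prod_{j=1}^J\|v_j\Theta_{j-1}(\lambda_j)\|.
\end{equation}

\emph{Step 2: an upper bound for all directions.} Expand each $v_j$ in the standard basis. This
bounds $\vol_J$ by a sum of $m^J$ volumes, one for each partition of $\{1,\dots,J\}$ into $m$
labeled classes. By the scalar case of~\eqref{eq:vol}, each of them equals
$\exp(-\sum\clG(\lambda_l,\lambda_j))$, the sum being over the pairs $l<j$ in a common class. Now
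\[
 \clG=\sum_{k\ge1}\frac{q^k}{2k},\qquad
 q(\lambda,s)\coloneqq1-|b_\lambda(s)|^2=|\langle k_\lambda,k_s\rangle|^2.
\]
By the Schur product theorem, the $L$-th partial sum $\clG_L$ is a positive semidefinite kernel.
It satisfies $0\le\clG_L\le L$ and increases to $\clG$. For the seminorm that it defines on
measures, we apply $\|\sum_{a=1}^m\mu_a\|^2\le m\sum_{a=1}^m\|\mu_a\|^2$ to the counting measures
of the classes. We arrive at
\begin{equation}\label{eq:up}
 -\log\vol_J\ge\frac1{2m}\sum_{l,j=1}^J\clG_L(\lambda_l,\lambda_j)-J(L+\log m).
\end{equation}

\emph{Step 3: the random directions almost attain this bound.} Let $\varepsilon>0$. Choose a
compact set $\fkC\subset\clO\cap\fkS$ on which the density is bounded and the eigenvalues avoid the
imaginary axis and the zeros of $\det G$, such that
$\bbE[\gamma(\sigma_1);\sigma_1\in\fkC]\ge\bar\gamma-\varepsilon$. List, sample by sample, the
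eigenvalues $\lambda_1,\dots,\lambda_J$ in $\bbC_+$ of those $\clA_{\sigma_i}$ with $i\le N$ and
$\sigma_i\in\fkC$. Let $v_j=\ell_jB$, with left eigenvectors scaled so that $\|v_j\|=1$.
Multiplying~\eqref{eq:res} by the corresponding left eigenvector of $\bfA$ gives
$v_jS(\lambda_j)=0$. Thus $\Theta_J^{-1}S$ has no poles in $\bbC_+$, and~\eqref{eq:contr} and the
maximum principle yield
\begin{equation}\label{eq:STheta}
 \|S(s)\|\le\|\Theta_J(s)\|\qquad\mbox{for }s\in\bbC_+.
\end{equation}

By Lemma~\ref{lem:sub} and the compactness of $\fkC$, the expected counting measure of the pairs
$(\lambda,[v])$ listed for one sample has compact support and bounded densities on
$\bbR\times\bbR\bbP^{m-1}$ and on $(\bbC\setminus\bbR)\times\bbC\bbP^{m-1}$. Let $\mu$ be its
marginal in~$\lambda$. Since $\clG(\lambda,s)\le\log(2R/|\lambda-s|)$ for $|\lambda|,|s|\le R$, the
energy $I(\mu)\coloneqq\iint\clG\,\rmd\mu\,\rmd\mu$ is finite.

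Let $\Theta^{(i)}$ be the product formed from the samples preceding $\sigma_i$, and let
\[
 X_i\coloneqq\sum_j\log\frac{\|\Theta^{(i)}(\lambda_j)\|}{\|v_j\Theta^{(i)}(\lambda_j)\|}\ge0,
\]
where $j$ runs through the indices that belong to $\sigma_i$. For any matrix $W$ there is a unit
vector $\xi\in\bbC^m$ with $\|vW\|\ge\|W\|\,|v\xi|$ for all~$v$. The integral of $-\log|v\xi|$ over
the real or the complex unit sphere is bounded uniformly in~$\xi$. (In the real case, use that the
real or the imaginary part of $\xi$ has norm at least $2^{-1/2}$.) As $\Theta^{(i)}$ is independent
of $\sigma_i$, we get $\bbE X_i\le c$. So $\sum_iX_i/i^2<\infty$ almost surely, and
$\sum_{i\le N}X_i=o(N^2)$ by Kronecker's lemma.

The eigenvalues of a single matrix $\clA_\sigma$, $\sigma\in\fkC$, are uniformly separated. Hence
$\|v_j\Theta_{j-1}(\lambda_j)\|\ge\kappa\|v_j\Theta^{(i)}(\lambda_j)\|$ if $j$ belongs to $\sigma_i$.
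Using also $\|\Theta^{(i)}\|\ge|\det\Theta^{(i)}|^{1/m}$ in~\eqref{eq:vol}, we find
\begin{equation}\label{eq:low}
 -\log\vol_J\le\frac1m\sideset{}{'}\sum_{l<j}\clG(\lambda_l,\lambda_j)+o(N^2)
 =\frac{N^2}{2m}I(\mu)+o(N^2),
\end{equation}
where the prime restricts the sum to indices from different samples. The last step is the strong
law for $U$-statistics~\cite{Hoe}: for a symmetric integrable function $h$, the average of
$h(\sigma_i,\sigma_{i'})$ over $i<i'\le N$ tends to $\bbE h(\sigma_1,\sigma_2)$ almost surely.

\emph{Step 4: a perturbation.} Fix $t>0$ and let $k\coloneqq\lfloor tN\rfloor$. Append distinct points
$s_1,\dots,s_k\in\Gamma$ to the list. Choose their directions successively so that the new factors
in~\eqref{eq:vol} are as large as possible. The factor of $s_l$ is then
\[
 \|\Theta_{J+l-1}(s_l)\|\ge\|\Theta_J(s_l)\|\prod_{l'<l}|b_{s_{l'}}(s_l)|.
\]
Apply~\eqref{eq:up} to the longer list, omit the nonnegative terms $\clG_L(s_{l'},s_l)$, and
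use~\eqref{eq:STheta}. Then integrate each $s_l$ with respect to $\nu_0\coloneqq\nu/\nu(\Gamma)$,
which has finite energy. The result is
\begin{multline*}
 \frac1{2m}\sum_{l,j=1}^J\clG_L(\lambda_l,\lambda_j)
 +\frac km\sum_{j=1}^J\int_\Gamma\clG_L(\lambda_j,\cdot)\,\rmd\nu_0-(J+k)(L+\log m)\\
 \le-\log\vol_J+\frac{k\beta}{\nu(\Gamma)}+\frac{k^2}2I(\nu_0).
\end{multline*}
Divide by $N^2$, let $N\to\infty$, and then let $L\to\infty$. By the strong laws, monotone
convergence, and~\eqref{eq:low}, the terms $\frac1{2m}I(\mu)$ cancel, and
\[
 \frac tm\iint\clG\,\rmd\mu\,\rmd\nu_0\le\frac t{\nu(\Gamma)}\liminf\frac\beta N+\frac{t^2}2I(\nu_0).
\]
Letting $t\to0$ along a sequence gives $m\liminf\beta/N\ge\iint\clG\,\rmd\mu\,\rmd\nu$. For
$|\lambda|<R$ we have
\[
 \clG(\lambda,R\rme^{\rmi\theta})
 =\sum_{j\text{ odd}}\frac{2\re(\lambda^j)}{jR^j}\cos j\theta
 +\sum_{j\text{ even}}\frac{2\operatorname{Im}(\lambda^j)}{jR^j}\sin j\theta,
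\]
so that $\int_\Gamma\clG(\lambda,\cdot)\,\rmd\nu=2\re\lambda$. Therefore
$\iint\clG\,\rmd\mu\,\rmd\nu\ge\bar\gamma-\varepsilon$. Letting $\varepsilon\to0$ along a sequence
proves~\eqref{eq:goal}.
\end{proof}

\subsection{The Limit of the Return Difference}

\begin{theorem}\label{thm:exp}
Along a rich sequence, $F(g/w)\to\rme^w\Id$ locally uniformly for $w\in\bbC$. In particular,
\begin{equation}\label{eq:Fk}
 g^{-k}F_k\to\frac1{k!}\Id\qquad\mbox{for every }k\ge1.
\end{equation}
Moreover, for each $z\in\bbC_+$ there is $\kappa>0$ such that, eventually,
\begin{equation}\label{eq:small}
 \|T(z)\|\le\rme^{-\kappa g}.
\end{equation}
\end{theorem}

\begin{proof}
On the arc of the half-disk $\{\zeta\in\bbC_+\mid|\zeta|<1\}$, the Poisson kernel is
\[
 \frac{1-|\zeta|^2}{2\pi}\Bigl(\frac1{|\rme^{\rmi\theta}-\zeta|^2}
 -\frac1{|\rme^{\rmi\theta}+\bar\zeta|^2}\Bigr)
 \ge\frac2\pi\,\frac{1-|\zeta|}{(1+|\zeta|)^3}\,\re\zeta\,\cos\theta.
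\]
If a matrix function $W$ is holomorphic near the closed half-disk and $\|W\|\le1$ on it, then
$\log\|W\|$ is subharmonic and nonpositive there. Consequently,
\begin{equation}\label{eq:poi}
 \log\|W(\zeta)\|\le\frac{1-|\zeta|}{(1+|\zeta|)^3}\,\re\zeta\;\frac2\pi
 \int_{-\pi/2}^{\pi/2}\log\|W(\rme^{\rmi\theta})\|\cos\theta\,\rmd\theta.
\end{equation}
For~\eqref{eq:small} we may take $R>|z|$, since Lemma~\ref{lem:bal} holds for every large~$R$. The
claim follows from that lemma, \eqref{eq:far}, and~\eqref{eq:poi} with $W(\zeta)=T(R\zeta)$.

Next, $Y(w)\coloneqq\rme^wS(g/w)$ is holomorphic for $|w|<g/R$, and $Y(0)=\Id$. By
Lemma~\ref{lem:det}, $\det F(g/w)\to\rme^{mw}$, and thus $\det Y\to1$, locally uniformly. We claim
that the functions $Y$ are locally bounded. For $\re w\ge0$ this follows from~\eqref{eq:contr}.
For $\re w<0$ and $s=g/w$, all singular values of $F(-s)$ are at least one, so
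\[
 \|S(s)\|=\|\Phi(s)^{-1}F(-s)^\top\|\le2|\det F(-s)|,
\]
which proves the claim. Let the entire function $Y_\infty$ be a subsequential limit. Applying
\eqref{eq:poi} to $W(\zeta)=S(R/\zeta)$ at $\zeta=Rw/g$, with $w\in\bbC_+$, gives
\[
 \log\|S(g/w)\|\le-(1-o(1))\frac\beta g\re w.
\]
By Lemma~\ref{lem:bal}, $\|Y_\infty\|\le1$ on $\bbC_+$. Since $\det Y_\infty=1$, this forces
$Y_\infty^*Y_\infty=\Id$ on $\bbC_+$. Taking the Laplacian shows that $Y_\infty'=0$. Hence
$Y_\infty=\Id$ for every subsequential limit, and the convergence follows from Montel's theorem.
\end{proof}

\section{Stabilization Properties of the Ensemble Feedback}\label{sec:stab}

\begin{assumption}\label{ass}
The family is as in~\eqref{eq:fam} with $p=m$, and $(C,A,B)$ has uniform relative degree $r\ge1$.
That is, $CA^kB=0$ for $0\le k<r-1$, and $CA^{r-1}B$ is invertible.
\end{assumption}

Under this assumption, let the columns of $V$ be a basis of $\bigcap_{k<r}\ker CA^k$. The block
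matrix $(CA^{j+k}B)_{0\le j,k<r}$ is anti-triangular and invertible. Hence
$[B,AB,\dots,A^{r-1}B,V]$ is a square invertible matrix. With
$U\coloneqq-(CA^{r-1}B)^{-1}CA^rV$, the columns of $AV+BU$ lie in the range of~$V$. So there is a
matrix $Z$ such that, for \emph{every} $\sigma$,
\begin{equation}\label{eq:str}
 \clA_\sigma V+BU=VZ,\qquad\clA_\sigma^{k-1}B=A^{k-1}B\quad\mbox{for }1\le k\le r.
\end{equation}
The $n-mr$ eigenvalues of $Z$ are the \emph{zeros} of $(C,A,B)$. The system is \emph{minimum phase}
if $Z$ is stable, which includes the case $n=mr$. In the coordinates
$x=\sum_{k=1}^rA^{k-1}B\xi_k+V\eta$, the equation $\dot x=\clA_\tau x+Bu$ reads
\begin{equation}\label{eq:nf}
 \dot\xi_1=u-U\eta+D_1\xi_r,\qquad\dot\xi_k=\xi_{k-1}+D_k\xi_r\quad(2\le k\le r),\qquad
 \dot\eta=Z\eta+D_0\xi_r,
\end{equation}
where the matrices $D_k$ are affine functions of~$\tau$.

\subsection{Minimum Phase Systems}

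\begin{lemma}\label{lem:K}
Let Assumption~\ref{ass} hold and let $\varSigma$ be admissible. Then $KA^{k-1}B=F_k$ for
$1\le k\le r$. Further, $\|KV\eta\|\le c\sqrt g\,\|\eta\|$ for all $\eta$ in the stable subspace of~$Z$.
\end{lemma}

\begin{proof}
By~\eqref{eq:str} we have $\clE A^{k-1}B=\bfA^{k-1}\bfB$, which gives the first claim. Also
by~\eqref{eq:str}, the control $U\rme^{Zt}\eta$ produces the same trajectory $V\rme^{Zt}\eta$ in all
members of the ensemble. Its cost is at most $c\|\eta\|^2$, so
$\|\bfPi^{1/2}\clE V\eta\|\le c\|\eta\|$. Finally,
$\|\bfPi^{1/2}\bfB\|^2\le\tr(\bfB^\top\bfPi\bfB)=\alpha mg$ and
$\alpha KV\eta=(\bfPi^{1/2}\bfB)^\top\bfPi^{1/2}\clE V\eta$.
\end{proof}

\begin{lemma}\label{lem:E}
The polynomial $E_r(w)\coloneqq\sum_{k=0}^rw^k/k!$ is stable for $1\le r\le4$ and has a zero in
$\bbC_+$ for $r\ge5$.
\end{lemma}

\begin{proof}
We have $r!E_r(w)=\sum_{k=0}^ra_kw^{r-k}$ with $a_0=1$ and $a_k=r(r-1)\cdots(r-k+1)$. The first
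Hurwitz determinants are $\Delta_1=r$,
\[
 \Delta_2=a_1a_2-a_3=2r(r-1),\qquad\Delta_3=a_3\Delta_2-a_1(a_1a_4-a_5)=2ra_3(5-r).
\]
For $r\le4$, the coefficients and $\Delta_1,\dots,\Delta_{r-1}$ are positive, which gives stability.
If $E_r$ has no zero in $\bbC_+$, then $E_r(\cdot+\varepsilon)$ is stable for all $\varepsilon>0$, and
so all $\Delta_k\ge0$. However, $\Delta_3<0$ for $r\ge6$, and for $r=5$ we find
$\Delta_4=\Delta_2(a_3a_4-a_2a_5)-(a_1a_4-a_5)^2=-38400$.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $(C,A,B)$ be minimum phase, and let $\fkT\subset\bbR^{n\times m}$ be
any compact set. Along a rich sequence, and uniformly for $\tau\in\fkT$, the matrix $M_\tau$ has $mr$
eigenvalues of the form
\[
 g\,\bigl(w^{-1}+o(1)\bigr),\qquad E_r(w)=0,
\]
each zero $w$ occurring $m$ times. The other eigenvalues converge to those of~$Z$. Moreover, the
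following statements hold eventually.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $r\le4$, the matrices $M_\tau$, $\tau\in\fkT$, are stable and have a common quadratic Lyapunov
function.
\item If $r\ge5$, each $M_\tau$, $\tau\in\fkT$, has an eigenvalue with real part at least
$\kappa\gamma(\varSigma)$, where $\kappa>0$ depends only on $r$ and~$m$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:K}, the feedback is $u=-\sum_{k=1}^rF_k\xi_k-KV\eta$, with $\|KV\|\le c\sqrt g$.
Put $\hat\xi_k\coloneqq g^{k-1}\xi_k$ and $\hat\eta\coloneqq g^{1/4}\eta$. Then~\eqref{eq:nf} becomes
\begin{align*}
 \tfrac{\rmd}{\rmd t}\hat\xi_1&=-g\sum_{k=1}^rg^{-k}F_k\hat\xi_k+g^{1-r}D_1\hat\xi_r
   -g^{-1/4}(KV+U)\hat\eta,\\
 \tfrac{\rmd}{\rmd t}\hat\xi_k&=g\hat\xi_{k-1}+g^{k-r}D_k\hat\xi_r\qquad(2\le k\le r),\\
 \tfrac{\rmd}{\rmd t}\hat\eta&=Z\hat\eta+g^{5/4-r}D_0\hat\xi_r.
\end{align*}
By~\eqref{eq:Fk}, a change of coordinates that does not depend on $\tau$ thus transforms $M_\tau$ into
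\begin{equation}\label{eq:hatM}
 \hat M_\tau=\begin{bmatrix}g(\clN+o(1))&O(g^{1/4})\\O(g^{1/4})&Z\end{bmatrix},
\end{equation}
uniformly for $\tau\in\fkT$. Here $\clN$ is the block companion matrix with first block row
$-[\frac1{1!}\Id,\dots,\frac1{r!}\Id]$, and $\det(s-\clN)=(s^rE_r(1/s))^m$.

Since $g^{-1}\hat M_\tau\to\diag(\clN,0)$, we obtain the $mr$ large eigenvalues. As $\clN$ is
invertible, the Schur complement of the upper left block of $s-\hat M_\tau$ equals $s-Z+O(g^{-1/2})$
for bounded~$s$. By Rouch\'e's theorem, the remaining $n-mr$ eigenvalues converge to those of~$Z$.
Statement (ii) now follows from Lemmas~\ref{lem:E} and~\ref{lem:bode}.

If $r\le4$, there are positive definite $Q_1,Q_2$ with $\clN^\top Q_1+Q_1\clN=-\Id$ and
$Z^\top Q_2+Q_2Z=-\Id$. Eventually, the derivative of
$\hat\xi^\top Q_1\hat\xi+\hat\eta^\top Q_2\hat\eta$ along~\eqref{eq:hatM} is at most
\[
 -\frac g2\|\hat\xi\|^2-\|\hat\eta\|^2+cg^{1/4}\|\hat\xi\|\|\hat\eta\|
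 \le-\frac12\bigl(\|\hat\xi\|^2+\|\hat\eta\|^2\bigr)
\]
for all $\tau\in\fkT$. This proves (i).
\end{proof}

\begin{remark}\label{rem:main}
For $m=1$ the theorem applies to every sequence as in (R1). Hence there is a number $\gamma_0$ such
that (i) or (ii) holds for \emph{every} admissible ensemble with $\gamma(\varSigma)\ge\gamma_0$,
whatever its size and the position of its members. In case (i), the common Lyapunov function also
covers measurable time-dependent parameters $\tau(t)\in\fkT$. In case (ii), the family itself is not
the obstacle. By the same proof, the high-gain feedback defined by $KA^{k-1}B=\binom rkg^k\Id$ for
$1\le k\le r$ and $KV=0$ stabilizes all systems with $\tau\in\fkT$ when $g$ is large.
\end{remark}

\subsection{Zeros in the Right Half-plane}

We write $\psi_\tau(s)\coloneqq\det(s-\clA_\tau+BK)$.

\begin{lemma}\label{lem:int}
Let Assumption~\ref{ass} hold with $m=1$, and let $Z\eta=z\eta$ with $\eta\ne0$. Then $U\eta\ne0$, and
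for every $\tau$ and every row $K$,
\begin{equation}\label{eq:psi}
 \psi_\tau(z)=\chi_\tau(z)\,\frac{(U+KV)\eta}{U\eta}.
\end{equation}
If $K$ is the ensemble feedback and $z\notin\Eig(\bfA)$, then $F\chi_\tau-\psi_\tau$ vanishes at $z$ to
at least the order to which $\det(s-Z)$ does.
\end{lemma}

\begin{proof}
By~\eqref{eq:str}, $(z-\clA_\tau)V\eta=BU\eta$. Since $CV=0$, observability gives $U\eta\ne0$. If
$\chi_\tau(z)\ne0$, then~\eqref{eq:psi} follows from
$\psi_\tau(s)=\chi_\tau(s)(1+K(s-\clA_\tau)^{-1}B)$. Such $\tau$ are dense, so~\eqref{eq:psi} holds for
all~$\tau$. Now write $\bfK=[K_1,\dots,K_N]$, so that $K=\sum_iK_i$. The resolvent identity gives
\[
 F(s)\chi_\tau(s)-\psi_\tau(s)
 =\sum_{i=1}^NK_i(s-\clA_{\sigma_i})^{-1}(\sigma_i-\tau)\;\chi_\tau(s)\,C(s-\clA_\tau)^{-1}B.
\]
By~\eqref{eq:nf}, $\chi_\tau(s)\,C(s-\clA_\tau)^{-1}B=CA^{r-1}B\,\det(s-Z)$, and the last claim follows.
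\end{proof}

\begin{theorem}\label{thm:nmp}
Let Assumption~\ref{ass} hold with $r\ge2$, and let there be a zero $z\in\bbC_+$. Given a rich sequence
and an open ball $\fkB\subset\bbR^{n\times m}$, eventually there is $\tau\in\fkB$ such that $M_\tau$ is
not stable. If $m=1$, then for each fixed $\tau$ the matrix $M_\tau$ is eventually not stable.
\end{theorem}

\begin{proof}
Let $Z\eta=z\eta$, $\eta\ne0$. By~\eqref{eq:str}, $(z-\bfAc)\clE V\eta=\bfB(U+KV)\eta$. Hence
$\|V\eta\|\le\sqrt\alpha\,\|T(z)\|\,\|(U+KV)\eta\|$, and~\eqref{eq:small} shows that eventually
\begin{equation}\label{eq:big}
 \|(U+KV)\eta\|\ge\rme^{\kappa g}.
\end{equation}
On the other hand, $\tr M_\tau=\tr\clA_\tau-mg$. Since $r\ge2$, Lemma~\ref{lem:K} and~\eqref{eq:Fk} give
$\tr M_\tau^2=\tr\clA_\tau^2-2\tr F_2+\tr F_1^2=O(g^2)$. If $M_\tau$ is stable, its eigenvalues $\mu_j$
therefore satisfy, uniformly for bounded $\tau$,
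\begin{equation}\label{eq:rad}
 \sum_j|\mu_j|^2=2\sum_j(\re\mu_j)^2-\tr M_\tau^2\le2(\tr M_\tau)^2-\tr M_\tau^2\le cg^2.
\end{equation}

Suppose that, along a subsequence, $M_\tau$ is stable for all $\tau\in\fkB$. Then the polynomial
$\tau\mapsto\tr M_\tau^{r+1}$, of degree at most $r+1$, is $O(g^{r+1})$ on $\fkB$. So is its derivative
$\delta\mapsto(r+1)\tr(CM_\tau^r\delta)$. As $CM_\tau^r=C\clA_\tau^r-CA^{r-1}BK$, we obtain
$K=O(g^{r+1})$, which contradicts~\eqref{eq:big}.

Let $m=1$. If $\chi_\tau(z)=0$, then $z\in\Eig(M_\tau)$ by~\eqref{eq:psi}. Otherwise $|\psi_\tau(z)|$
grows exponentially in $g$, by \eqref{eq:psi} and~\eqref{eq:big}, whereas~\eqref{eq:rad} would give
$\psi_\tau(z)=O(g^n)$.
\end{proof}

The restriction $r\ge2$ cannot be dropped.

\begin{theorem}\label{thm:par}
Let Assumption~\ref{ass} hold with $m=r=1$. Suppose that there is a simple zero $z>0$, that all other
zeros have negative real part, and that $\chi_\sigma(z)\ne0$ on $\fkS$. Then there is $\gamma_0$ such
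that, for all admissible $\varSigma$ with $\gamma(\varSigma)\ge\gamma_0$ and all $\tau\in\fkS$,
\[
 M_\tau\mbox{ is stable}\quad\Longleftrightarrow\quad\chi_\tau(z)\prod_{i=1}^N\chi_{\sigma_i}(z)>0.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:int},
$\psi_\tau(z)=F(z)\chi_\tau(z)=\det(z-\bfAc)\chi_\tau(z)/\prod_i\chi_{\sigma_i}(z)$, and
$\det(z-\bfAc)>0$. So the stated inequality means $\psi_\tau(z)>0$, which is necessary for stability.

For the converse it suffices to argue along a sequence as in (R1). Choose the basis $V=[V_+,V_-]$ so
that $Z=\diag(z,Z_-)$. By Lemma~\ref{lem:K}, $KB=g$ and $KV_-=O(\sqrt g)$. Eliminating $\eta$
from~\eqref{eq:nf} gives
\[
 \frac{\psi_\tau(s)}{\det(s-Z_-)}=q(s)+(s-z)\rho(s),\qquad q(s)\coloneqq(s-z)(s+g)+a,
\]
where $a$ is a real number and $\rho$ is holomorphic with $|\rho(s)|\le c\sqrt g$ for $\re s\ge0$.
Setting $s=z$ shows that $a=F(z)\chi_\tau(z)/\det(z-Z_-)$. If $\psi_\tau(z)>0$, then eventually
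$a\ge\rme^{\kappa g}$ by~\eqref{eq:small}, so $q$ is stable. Moreover,
$|q(\rmi\omega)|\ge\kappa g|\rmi\omega-z|$, as is seen from the real part of $q(\rmi\omega)$ for
$|\omega|\le1$ and from its imaginary part for $|\omega|\ge1$. By Rouch\'e's theorem on large
half-disks, $\psi_\tau$ is stable.
\end{proof}

\subsection{A Classification for One Input}

\begin{definition}
A single-input family is \emph{trainable} if there is $\gamma_0$ such that $M_\tau$ is stable for all
$\tau\in\fkS$ and all admissible ensembles with $\gamma(\varSigma)\ge\gamma_0$.
\end{definition}

For $m=p=1$, observability implies Assumption~\ref{ass}, so that $r$ and the zeros are defined.

\begin{theorem}\label{thm:class}
Let $m=1$, and let the family be as in~\eqref{eq:fam} with $C$ of rank~$p$. Let
$\fkS\subset\bbR^{n\times p}$ be compact and convex with nonempty interior. Assume that
$(\clA_\sigma,B)$ is controllable for all $\sigma\in\fkS$ and that one of these matrices has an
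eigenvalue in $\bbC_+$. If $p=1$, assume also that no zero lies on the imaginary axis. Then the family
is trainable if, and only if, $p=1$ and one of the following conditions holds.
\begin{enumerate}[label={\rm(\alph*)}]
\item The system is minimum phase and $r\le4$.
\item We have $r=1$, exactly one zero $z$, counted with multiplicity, lies in $\bbC_+$, and
$\chi_\sigma(z)>0$ on $\fkS$.
\end{enumerate}
\end{theorem}

\begin{proof}
The parameters with an eigenvalue in $\bbC_+$ fill a nonempty open part of the interior of $\fkS$. By
Lemma~\ref{lem:sub}, there are ensembles with arbitrarily large $\gamma(\varSigma)$ for which $\bfA$ has
simple eigenvalues. By controllability and the Hautus test, all ensembles with simple eigenvalues are
admissible.

\emph{Step 1: $p=1$.} By~\eqref{eq:psi} and controllability, $\chi_\sigma(z)\ne0$ for all zeros $z$ and
all $\sigma\in\fkS$. Theorem~\ref{thm:main} settles the minimum phase case, and Theorem~\ref{thm:nmp}
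settles the remaining cases with $r\ge2$. If $r=1$ and exactly one zero $z$ lies in $\bbC_+$, then $z$ is
real and $\chi_\sigma(z)$ has constant sign on $\fkS$. By Theorem~\ref{thm:par}, the family is trainable if
this sign is positive. If it is negative, ensembles with large $\gamma(\varSigma)$ stabilize all members
for odd $N$ and no member for even~$N$.

\emph{Step 2: $p=1$ and at least two zeros in $\bbC_+$.} By observability, $\sigma\mapsto\chi_\sigma$ is an
affine bijection onto the monic real polynomials of degree~$n$. Take an interior point $\sigma(0)$ of
$\fkS$ with simple eigenvalues, none on the imaginary axis and $d\ge1$ of them in $\bbC_+$. Define
$\sigma(t)$ by $\chi_{\sigma(t)}(s)=\chi_{\sigma(0)}(s-t)$. For small $\delta>0$ and $0\le t\le2\delta$,
these parameters lie in $\fkS$, and their spectra are pairwise disjoint and avoid the imaginary axis. The
ensembles
\[
 \varSigma=(\sigma(t+\varepsilon i))_{i=1}^N,\qquad0\le t\le\delta,\quad0<\varepsilon\le\delta/N,
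\]
are admissible and satisfy $\gamma(\varSigma)\ge\kappa N$. Write
\[
 F=\frac{F_{\rm o}}{\prod_{i=1}^N\varphi_{t+\varepsilon i}},\qquad
 \varphi_t(s)\coloneqq\prod_{\lambda\in\Eig(\clA_{\sigma(0)})\cap\bbC_+}\frac{s-\lambda-t}{s+\lambda+t}.
\]
Then $F_{\rm o}$ has neither zeros nor poles in $\re s\ge0$, and $1\le|F_{\rm o}|^2=\Phi\le c$ on the
imaginary axis. So $\log|F_{\rm o}|$ is bounded in $\bbC_+$, and $F_{\rm o}'/F_{\rm o}$ is bounded on
compact subsets, uniformly in $N$, $t$, and~$\varepsilon$.

Suppose that the family is trainable, fix $\tau\in\fkS$, and let $N$ be large. Then $\psi_\tau$ is stable
for all $t$ and $\varepsilon$, so that $|\psi_\tau'(s)/\psi_\tau(s)|\le n/\re s$ in $\bbC_+$. If
$z_1\ne z_2$ are zeros in $\bbC_+$, Lemma~\ref{lem:int} gives
\[
 \prod_{i=1}^N\frac{\varphi_{t+\varepsilon i}(z_1)}{\varphi_{t+\varepsilon i}(z_2)}
 =\frac{\chi_\tau(z_1)}{\chi_\tau(z_2)}
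 \exp\int_{z_1}^{z_2}\Bigl(\frac{\psi_\tau'}{\psi_\tau}-\frac{F_{\rm o}'}{F_{\rm o}}\Bigr)\rmd s.
\]
The integral is continuous in $t$ and uniformly bounded. Hence a continuous logarithm $h(t)$ of
$\varphi_t(z_1)/\varphi_t(z_2)$ satisfies $|\sum_i(h(t+\varepsilon i)-h(\varepsilon i))|\le c$. Letting
$\varepsilon\to0$ and then $N\to\infty$, we see that $h$ is constant on $[0,\delta]$. If instead
$z\in\bbC_+$ is a multiple zero, Lemma~\ref{lem:int} shows that $F\chi_\tau$ and $\psi_\tau$ have the same
logarithmic derivative at~$z$. The same limits then give $\varphi_t'(z)/\varphi_t(z)=0$ on $[0,\delta]$.
Both conclusions are false, because these quotients are rational in $t$ and, as $t\to\infty$,
\[
 \frac{\varphi_t(z_1)}{\varphi_t(z_2)}=1-\frac{2d(z_1-z_2)}t+O(t^{-2}),\qquad
 \frac{\varphi_t'(z)}{\varphi_t(z)}=-\frac{2d}t+O(t^{-2}).
\]

\emph{Step 3: $p\ge2$.} Fix $\tau\in\fkS$ and an ensemble $\varSigma_0$ with simple eigenvalues. We add two
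parameters so that the enlarged ensemble is admissible and $M_\tau$ is not stable. Since
$\gamma(\varSigma_0)$ may be arbitrarily large, this will finish the proof.

Choose $\sigma'\in\clO$ in the interior of $\fkS$, with an eigenvalue $\lambda\in\bbC_+$ and with no
eigenvalue in common with $\varSigma_0$. By Lemma~\ref{lem:sub}, there is a nearby $\sigma''$ with the same
eigenvalue $\lambda$ and a different~$[y]$. By~\eqref{eq:left}, the left eigenvectors $\ell'$ and $\ell''$,
normalized by $\ell'B=\ell''B=1$, are different.

We can arrange that all eigenvalues of $\clA_{\sigma''}$ other than $\lambda,\bar\lambda$ differ from those
of $\varSigma_0$ and $\sigma'$. Indeed, a real perturbation $\delta$ of $\sigma''$ with $\ell''\delta=0$
preserves the pair $(\lambda,\ell'')$. To first order it moves another eigenvalue by $\ell\delta Cx$, where
$\ell$ and $x$ are its left and right eigenvectors and $\ell x=1$. This functional of $\delta$ is not zero,
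because $Cx\ne0$ and $\ell$ is not in the span of $\ell''$ and $\overline{\ell''}$. So a generic small
$\delta$ has the desired effect.

By Lemma~\ref{lem:sub}, there is a smooth family $\sigma''(\varepsilon)$ with $\sigma''(0)=\sigma''$ and with
eigenvalue $\lambda+\varepsilon$, where $\varepsilon$ is real if $\lambda$ is real and complex otherwise.
For small $\varepsilon\ne0$, the ensemble $(\varSigma_0,\sigma',\sigma''(\varepsilon))$ has simple
eigenvalues $\lambda_j$. Expanding $\bfK$ in left eigenvectors of $\bfA$, we find
\[
 K=\sum_j(\operatorname{Res}_{\lambda_j}F)\,\ell_j,\qquad F(s)=\frac{\det(s-\bfAc)}{\prod_j(s-\lambda_j)},
\]
where $\ell_j$ is the left eigenvector of the corresponding block, normalized by $\ell_jB=1$.
By~\eqref{eq:kal}, $\det(s-\bfAc)\det(-s-\bfAc)$ equals the polynomial
$\Phi(s)\det(s-\bfA)\det(-s-\bfA)$, which converges as $\varepsilon\to0$. So the stable factor
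$\det(s-\bfAc)$ converges to a polynomial without zeros in $\bbC_+$. Consequently, the residues at
$\lambda+\varepsilon$ and $\lambda$ are $(a+o(1))/\varepsilon$ and $-(a+o(1))/\varepsilon$, with $a\ne0$.
Apart from these and their conjugates, all residues remain bounded. Thus, up to $o(1/|\varepsilon|)$, the row
$K$ equals $a\varepsilon^{-1}(\ell''-\ell')$ if $\lambda$ is real, and twice its real part otherwise.

On a suitable line $\varepsilon=t\rme^{\rmi\theta}$, $t\in\bbR$, we therefore have $K=(K_0+o(1))/t$ with a
real row $K_0\ne0$. Now $\psi_\tau(s)=\chi_\tau(s)+K\adj(s-\clA_\tau)B$, and
$K_0\adj(s-\clA_\tau)B\not\equiv0$ by controllability. As $t\to0$ from one of the two sides, a coefficient of
$\psi_\tau$ tends to $-\infty$. Then $M_\tau$ is not stable.
\end{proof}

\section{Examples}\label{sec:ex}

The first four examples come from \cite[Sect.~4]{GKR}. In them $\sigma$ is a scalar, and an uncertain entry
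in position $(j,k)$ corresponds to $C=e_k^\top$ and to parameters along $e_j$ in~\eqref{eq:fam}.

\subsection{The Oscillator}
Let $\clA_\sigma=\left[\begin{smallmatrix}0&1\\-1&-\sigma\end{smallmatrix}\right]$ and $B=e_2$. Here $r=1$,
and the only zero is $z=0$. Theorem~\ref{thm:main} does not apply, but Lemma~\ref{lem:int} does. We have
$\chi_\sigma(0)=1$ and $\|\clA_\sigma^{-1}B\|=1$. Hence $F(0)=\det(-\bfAc)>0$, and $F(0)^2=1+\alpha^{-1}$
by~\eqref{eq:kal}. With Lemma~\ref{lem:bode} we obtain, for every admissible ensemble,
\[
 \psi_\tau(s)=s^2+(\tau+g)s+\sqrt{1+\alpha^{-1}},\qquad g>2\sum_{i=1}^N\max\{-\sigma_i,0\}.
\]
So all training systems are stabilized, for every $\alpha>0$. The ensemble $(-4,-2,0,2,4)$ of
\cite[Sect.~5.1]{GKR} stabilizes all systems with $\tau\ge-12$, for every $\alpha>0$. This proves the
robustness with respect to $\alpha$ that was observed there.

\subsection{The Cyclic Model}
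With positive constants $b_{jk}$, let
\[
 \clA_\sigma=\begin{bmatrix}-b_{12}&0&\sigma\\b_{12}&-b_{23}&b_{32}\\0&b_{23}&-b_{32}\end{bmatrix},
 \qquad B=e_2,\qquad C=e_3^\top.
\]
The system is observable, $r=2$, and the only zero is $-b_{12}$. Further,
$\chi_\sigma(s)=s(s+b_{12})(s+b_{23}+b_{32})-\sigma b_{12}b_{23}$. Thus different parameters have disjoint
spectra, and there is a positive eigenvalue for $\sigma>0$. Each member is stabilizable, so ensembles of
distinct parameters are admissible. By Theorem~\ref{thm:main}, all sufficiently fine uniform partitions of an
interval $[a,b]$ with $b>0$ yield a feedback that stabilizes the whole interval. This confirms, for this
model, the conclusion drawn in \cite[Sect.~5.2]{GKR}.

\subsection{Catenary Models}
Let $A\in\bbR^{n\times n}$ be tridiagonal, with positive entries next to the diagonal and with zero column
sums. Let $\clA_\sigma=A-\sigma e_ne_n^\top$ and $B=e_1$. The control acts on the first compartment, and the
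last one has an uncertain sink or source. The system is controllable and observable, $r=n$, and there are no
zeros. For $\sigma<0$ the Perron eigenvalue is positive. Different parameters have disjoint spectra: the first
$n-1$ rows of the eigenvalue equation determine the eigenvector up to a factor, its last entry is nonzero, and
the last row then determines~$\sigma$.

Uniform partitions of an interval $[a,b]$ with $a<0$ therefore form a rich sequence. For $n\le4$, which includes
the case $n=3$ of~\cite{GKR}, fine partitions stabilize all members. For $n\ge5$ they leave no member stable,
although those with $\sigma>0$ are stable without control. For $n=5$ the unstable eigenvalues are approximately
$(0.024\pm0.318\,\rmi)g$, and $g$ grows linearly with~$N$.

\subsection{Spectral Heat Equation}
Let $\clA_\sigma=\diag(\sigma-j^2/4)_{j=1}^n$, let the first entry of $B\in\bbR^n$ be nonzero, and let
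$\fkS\subset(-\infty,1)$, so that only the first mode can be unstable. Assumption~\ref{ass} fails for $n\ge2$,
but the argument carries over. With $V=[e_2,\dots,e_n]$, $U=0$, and $r=1$, the system has the
form~\eqref{eq:nf}, where $Z$ now depends on $\tau$ and is diagonal and uniformly negative. The zero control
gives $KV=O(\sqrt g)$ as in Lemma~\ref{lem:K}, and $KB=g$. So the Lyapunov argument for
Theorem~\ref{thm:main}(i) applies, with $Q_2$ a multiple of the identity. Every admissible ensemble with
sufficiently large $\sum_i\max\{\sigma_i-\frac14,0\}$ stabilizes all systems with $\tau\in\fkS$.

\subsection{Fully Actuated Systems}
Let $B\in\bbR^{n\times n}$ be invertible and $C=\Id$, so that all entries of the system matrix are uncertain.
Then $r=1$ and there are no zeros. Under sampling as in (R2), the ensemble feedback almost surely stabilizes any
given bounded set of system matrices for all large~$N$.

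\section{Conclusions}

Each unstable training system raises the lower bound for the gain of the ensemble feedback, and the feedback
approaches a high-gain law whose coefficients are those of the exponential series. For observable square minimum
phase systems of uniform relative degree, rich training therefore stabilizes uncertainty of any bounded size up to
relative degree four, and it destroys stability from relative degree five on. For one input,
Theorem~\ref{thm:class} identifies, under its hypotheses, all families with uncertain columns for which richness
alone guarantees stability.

The results have the following limits. The threshold $\gamma_0$ is not explicit, and $\alpha$ does not vary
with~$N$. Zeros on the imaginary axis are treated only for the oscillator. For several inputs we need random
sampling and a uniform relative degree. For two or more uncertain columns and one input we have shown that bad
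training sets of arbitrary richness exist, but not how likely they are under random sampling.

\begin{thebibliography}{99}

\bibitem{AM}
B.~D.~O. Anderson and J.~B. Moore.
\emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.

\bibitem{BGR}
J.~A. Ball, I.~Gohberg, and L.~Rodman.
\emph{Interpolation of Rational Matrix Functions}. Birkh\"auser, 1990.

\bibitem{BBW}
R.~Berman, S.~Boucksom, and D.~Witt Nystr\"om.
Fekete points and convergence towards equilibrium measures on complex manifolds.
\emph{Acta Math.}, 207:1--27, 2011.

\bibitem{BIGKV}
P.~Bettiol, D.~Inoue, M.~G\'omez-Aedo, D.~Kalise, and R.~B. Vinter.
Averaged-cost control with shared feedback under model uncertainty.
arXiv:2611.19019, 2026.

\bibitem{BC}
J.~M. Bosnich and X.~Chen.
Feedback diagonalization and stabilization for discrete linear ensemble systems.
arXiv:2608.12813, 2026.

\bibitem{BP}
L.~Bruni Bruno and F.~Piazzon.
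A pluripotential theoretic framework for polynomial interpolation of vector-valued functions and
differential forms. arXiv:2504.06745, 2025.

\bibitem{CBG}
W.-H. Chen, D.~J. Ballance, and P.~J. Gawthrop.
Optimal control of nonlinear systems: a predictive control approach.
\emph{Automatica}, 39(4):633--641, 2003.

\bibitem{CB}
L.~Cui and R.~D. Braatz.
LQR for systems with probabilistic parametric uncertainties: a gradient method.
arXiv:2603.26080, 2026.

\bibitem{FL}
J.~S. Freudenberg and D.~P. Looze.
Right half plane poles and zeros and design tradeoffs in feedback systems.
\emph{IEEE Trans. Automat. Control}, 30(6):555--565, 1985.

\bibitem{GKR}
P.~A. Guth, K.~Kunisch, and S.~S. Rodrigues.
Ensemble feedback stabilization of linear systems.
\emph{Appl. Math. Optim.}, 92(1):21, 2025. Numbering as in arXiv:2306.01079.

\bibitem{GKRoff}
P.~A. Guth, K.~Kunisch, and S.~S. Rodrigues.
Stabilization of uncertain linear dynamics: an offline-online strategy.
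arXiv:2307.14090, 2023.

\bibitem{GKRtrack}
P.~A. Guth, K.~Kunisch, and S.~S. Rodrigues.
Tracking optimal feedback control under uncertain parameters.
\emph{Physica D}, 467:134245, 2024.

\bibitem{Hoe}
W.~Hoeffding.
The strong law of large numbers for $U$-statistics.
Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

\bibitem{Rog}
W.~Rogosinski.
\"Uber positive harmonische Entwicklungen und typisch-reelle Potenzreihen.
\emph{Math. Z.}, 35:93--121, 1932.

\bibitem{SS}
P.~Sannuti and A.~Saberi.
Special coordinate basis for multivariable linear systems: finite and infinite zero structure,
squaring down and decoupling. \emph{Internat. J. Control}, 45(5):1655--1704, 1987.

\bibitem{SW}
M.~Sch\"onlein and F.~Wirth.
Ensemble feedback methods for families of linear systems.
arXiv:2606.22192, 2026.

\end{thebibliography}

\end{document}
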